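# Short proofs of optimality conditions and a representation formula via weak subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give short proofs of the two main results of Hassani, Mammadov, and Jamshidi on functions whose increments dominate a positive multiple $\delta$ of the directional derivative. Their optimality condition assumes that a supporting function of the feasible set takes a value below one and that the derivative is uniformly positive on feasible unit directions. We obtain it in every real normed space from an explicit formula, without a separation theorem. Their representation of the derivative by weak subgradients assumes a reflexive strictly convex space, $\delta=1$, and a lower semicontinuous derivative bounded below on feasible unit directions. We obtain it from one estimate on a sublevel set. Here semicontinuity is taken in the weak sequential sense, as in the original proof. We show that this property on the feasible unit directions is necessary, and that norm semicontinuity is not enough.

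**Key words:** Weak subdifferential, directional derivative, augmented normal cone, nonconvex optimization

## 1. Introduction

In convex analysis, subgradients determine the directional derivative and describe constrained minimizers through a variational inequality [10]. Nonconvex functions often have no subgradients. The weak subdifferential of Azimov and Gasimov [1] addresses this by adding a multiple of the norm to the supporting linear functional. Kasimbeyli and Mammadov [7, 8] used it to obtain nonconvex versions of both classical facts in Euclidean space.

Hassani, Mammadov, and Jamshidi [5] carried these results to reflexive Banach spaces. Their representation formula [5, Theorem 3.2], which also assumes strict convexity, is proved by following a diverging sequence of parameters together with a sequence of violating directions, and treating two cases for the weak limit. Their optimality condition [5, Theorems 4.4 and 4.5] takes three stages. An auxiliary cone is shown to have a separation property, the nonlinear separation theorem of [6] is applied, and the remaining argument is taken from [8, Theorem 4].

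We prove both results directly from one observation. If a functional $x^*$ of norm one is at most $s<1$ on a set of unit vectors, then on that set $1-x^*$ is bounded away from zero and $s-x^*$ lies in $[0,2]$. A large multiple of the first function gives the representation formula, with no sequence of parameters and no cases for the limit. A small multiple of the second gives the optimality condition. This replaces all three stages and makes reflexivity, closedness, and semicontinuity unnecessary for that result.

Several ingredients are known. Section 3 keeps the norming functional and the form of the minorants from [5]. Its compactness step is a classical argument on maximizing sequences (cf. [3]), and its final estimate is of the usual penalty type. Weak subdifferentiability of lower Lipschitz functions goes back to [1]; see also [9, Proposition 2.4]. The separating function in Section 4 is of Bishop–Phelps type, and its Euclidean version is written out by Peng, Kasimbeyli, Flores-Bazán, and Yao [9, Corollary 2.8]. What we add there is that a small multiple of this function is already the required weak subgradient, in any normed space.

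One hypothesis needs care. The statement of [5, Theorem 3.2] does not name the topology for lower semicontinuity, while its proof applies that property to a weakly convergent sequence. We prove the theorem in this weak sequential sense. With the norm topology it is false, as Example 3.3 shows.

Section 2 fixes the notation. Section 3 treats the representation formula, and Section 4 the optimality condition.

## 2. Notations

Let $\mathbf X$ be a real normed space, and let $\mathbf U$ and $\mathbf U^*$ be the unit spheres of $\mathbf X$ and of its dual $(\mathbf X^*,\|\cdot\|_*)$. The space is *strictly convex* if $x,y\in\mathbf U$ and $\|x+y\|=2$ imply $x=y$.

Fix $\Omega\subset\mathbf X$, $\bar x\in\Omega$, and $f:\Omega\to\mathbb R$, and put
$$\mathbf K=\{\lambda(x-\bar x):\ \lambda\ge0,\ x\in\Omega\},\qquad \mathbf S=\mathbf K\cap\mathbf U.$$
The supporting function of $\Omega$ at $\bar x$ is
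$$\sigma_\Omega(x^*;\bar x)=\sup_{y\in\mathbf S}\langle x^*,y\rangle,$$
where $\sup\emptyset=-\infty$. Replacing $\mathbf K$ by its closure, as in [5], does not change this value.

**Definition 2.1** [1, 5] *The weak subdifferential $\partial^w_\Omega f(\bar x)$ consists of the pairs $(x^*,\alpha)\in\mathbf X^*\times\mathbb R$, called weak subgradients, for which*
$$f(x)-f(\bar x)\ge\langle x^*,x-\bar x\rangle+\alpha\|x-\bar x\|,\quad\forall x\in\Omega.\tag{2.1}$$

We abbreviate the directional derivative to
$$p(h)=f'(\bar x;h)=\lim_{t\downarrow0}\frac{f(\bar x+th)-f(\bar x)}{t}.$$
Since $f$ is defined on $\Omega$, the existence of $p(h)$ includes the requirement that $\bar x+th\in\Omega$ for small $t>0$. The function $p$ is positively homogeneous and $p(0)=0$.

**Assumption A.** *The derivative $p(h)$ exists for all $h\in\mathbf K$, and for some $\delta>0$,*
$$f(x)-f(\bar x)\ge\delta\,p(x-\bar x),\quad\forall x\in\Omega.\tag{2.2}$$

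This is Assumption 1 of [5] without closedness of $\mathbf K$ and without semicontinuity of $p$. It gives two implications:
$$\langle x^*,y\rangle+\alpha\le\delta\,p(y)\ \ \forall y\in\mathbf S\quad\Longrightarrow\quad(x^*,\alpha)\in\partial^w_\Omega f(\bar x),\tag{2.3}$$
$$(x^*,\alpha)\in\partial^w_\Omega f(\bar x)\quad\Longrightarrow\quad\langle x^*,y\rangle+\alpha\le p(y)\ \ \forall y\in\mathbf S.\tag{2.4}$$
For (2.3), take $y=(x-\bar x)/\|x-\bar x\|$ with $x\in\Omega\setminus\{\bar x\}$, multiply by $\|x-\bar x\|$, and use (2.2). For (2.4), put $x=\bar x+ty$ in (2.1), divide by $t$, and let $t\downarrow0$.

We use two textbook facts, both only in Section 3:

- For each $h\in\mathbf U$ there is $x^*\in\mathbf U^*$ with $\langle x^*,h\rangle=1$ [2, Corollary 1.3].
- Every sequence in the closed unit ball of a reflexive Banach space has a subsequence converging weakly to a point of that ball [2, Theorem 3.18 and Proposition 3.5].

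## 3. Directional derivatives via weak subgradients

We need semicontinuity only on the feasible unit directions:
$$p(h)\le\liminf_{n\to\infty}p(y_n)\quad\text{whenever } y_n,h\in\mathbf S\text{ and } y_n\to h\text{ weakly}.\tag{3.1}$$
This holds in particular if $p$ is weakly sequentially lower semicontinuous on $\mathbf K$. With that reading, the following theorem contains [5, Theorem 3.2].

**Theorem 3.1** *Let Assumption A hold, and let $p\ge m$ on $\mathbf S$ for some $m\in\mathbb R$. Then $\partial^w_\Omega f(\bar x)\neq\emptyset$. If, in addition, $\mathbf X$ is a reflexive strictly convex Banach space, $\delta=1$, and (3.1) holds, then*
$$\sup\{\langle x^*,h\rangle+\alpha\|h\|:\ (x^*,\alpha)\in\partial^w_\Omega f(\bar x)\}=p(h),\quad\forall h\in\mathbf K.\tag{3.2}$$

**Proof:** By (2.3), $(0,\delta m)$ is a weak subgradient. This proves the first assertion, and also (3.2) for $h=0$. By homogeneity and (2.4), it remains to find, for given $h\in\mathbf S$ and real $r<p(h)$, a weak subgradient whose value at $h$ is $r$.

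Choose $x^*\in\mathbf U^*$ with $\langle x^*,h\rangle=1$, and let
$$A=\{y\in\mathbf S:\ p(y)\le r\}.$$
There is $s<1$ such that $\langle x^*,y\rangle\le s$ on $A$. Otherwise, reflexivity gives a sequence in $A$ converging weakly to some $z$ with $\langle x^*,z\rangle=1=\|z\|$. Then $\langle x^*,z+h\rangle=2$, so $z=h$ by strict convexity, and (3.1) gives the contradiction $p(h)\le r$.

Put $\lambda=|r-m|/(1-s)$. Then
$$r-\lambda\bigl(1-\langle x^*,y\rangle\bigr)\le p(y),\quad\forall y\in\mathbf S,$$
because the left side is at most $r-|r-m|\le m$ on $A$, and at most $r$ on $\mathbf S\setminus A$. By (2.3), $(\lambda x^*,\,r-\lambda)$ is a weak subgradient, and its value at $h$ is $r$. □

The rest of this section concerns the role of (3.1). We first show that it excludes no case in which the formula is true.

**Proposition 3.2** *Under Assumption A, formula (3.2) implies (3.1).*

**Proof:** Let $y_n,h\in\mathbf S$ and $y_n\to h$ weakly. By (2.4), every weak subgradient $(x^*,\alpha)$ satisfies
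$$\langle x^*,h\rangle+\alpha=\lim_n\bigl(\langle x^*,y_n\rangle+\alpha\bigr)\le\liminf_n p(y_n).$$
By (3.2), the supremum of the left side over all weak subgradients is $p(h)$. □

Suppose that $\mathbf X$ has the Kadec–Klee property, meaning that a sequence in $\mathbf U$ with a weak limit in $\mathbf U$ converges in norm. Then norm lower semicontinuity of $p$ implies (3.1). This covers finite dimensional and uniformly convex spaces. A related role of the Kadec property, for Bishop–Phelps cones, is established in [4]. In general, even norm continuity of $p$ is not enough, as a renorming of a standard type shows.

**Example 3.3** Let $(e_n)$ be the usual basis of $\ell^2$. Put $Px=(0,x_2,x_3,\dots)$ and $Tx=(x_k/k)_{k\ge1}$, and let $\mathbf X$ be $\ell^2$ with the norm
$$\|x\|=\max\{|x_1|,\|Px\|_2\}+\|Tx\|_2.$$
Since $\|x\|_2/\sqrt2\le\|x\|\le2\|x\|_2$, this space is reflexive. It is also strictly convex. Indeed, if $x,y\in\mathbf U$ and $\|x+y\|=2$, then $\|Tx+Ty\|_2=\|Tx\|_2+\|Ty\|_2$. As $T$ is injective, $y$ is a positive multiple of $x$, and hence $y=x$.

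Take $\Omega=\mathbf X$, $\bar x=0$, and $f(x)=-\|Px\|_2$. Then $\mathbf K=\mathbf X$ is closed, $p=f$ is norm continuous, $p\ge-1$ on $\mathbf U$, and (2.2) holds with $\delta=1$. For any weak subgradient $(x^*,\alpha)$, inequality (2.1) at $x=e_1+e_n$, $n\ge2$, reads
$$\langle x^*,e_1+e_n\rangle+\alpha\bigl(1+\sqrt{1+n^{-2}}\bigr)\le-1.$$
Since $e_n\to0$ weakly and $\|e_1\|=2$, we get $\langle x^*,e_1\rangle+\alpha\|e_1\|\le-1$. But $p(e_1)=0$, so (3.2) fails. □

## 4. Weak subgradients and the optimality condition

In this section $\mathbf X$ is any real normed space, and nothing from Section 3 is used. The next theorem contains [5, Theorem 4.4], whichever topology is meant there.

**Theorem 4.1** *Let Assumption A hold, let $\inf_{\mathbf S}p>0$, and let $\sigma_\Omega(x^*;\bar x)<1$ for some $x^*\in\mathbf U^*$. Then there is $(z^*,\alpha)\in\partial^w_\Omega f(\bar x)$ with $0\le\alpha<\|z^*\|_*$, and in particular $z^*\ne0$, such that*
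$$\langle z^*,x-\bar x\rangle+\alpha\|x-\bar x\|\ge0,\quad\forall x\in\Omega,\tag{4.1}$$
$$\langle z^*,z-\bar x\rangle+\alpha\|z-\bar x\|<0\quad\text{for some } z\notin\Omega.\tag{4.2}$$

**Proof:** Put $s=\max\{\sigma_\Omega(x^*;\bar x),0\}<1$, choose $t>0$ with $2t\le\delta\inf_{\mathbf S}p$, and set
$$(z^*,\alpha)=(-t\,x^*,\ t\,s).$$
Then $0\le\alpha<t=\|z^*\|_*$. For $y\in\mathbf S$ we have $-1\le\langle x^*,y\rangle\le s$, and so
$$0\ \le\ \langle z^*,y\rangle+\alpha\ =\ t\bigl(s-\langle x^*,y\rangle\bigr)\ \le\ 2t\ \le\ \delta\,p(y).$$
The lower bound gives (4.1) by homogeneity. The upper bound gives $(z^*,\alpha)\in\partial^w_\Omega f(\bar x)$ by (2.3).

Since $\|x^*\|_*>s$, some $a\in\mathbf U$ has $\langle x^*,a\rangle>s$. The point $z=\bar x+a$ satisfies the inequality in (4.2), and it lies outside $\Omega$ by (4.1). □

The statement in [5] also assumes that $\bar x$ minimizes $f$ on $\Omega$. This already follows from (2.2) and the positivity of $p$ on $\mathbf S$.

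The same pair proves [5, Theorem 4.5]. The augmented normal cone [5, 8] is
$$N^A(\bar x;\Omega)=\{(y^*,\gamma)\in\mathbf X^*\times\mathbb R:\ \langle y^*,x-\bar x\rangle+\gamma\|x-\bar x\|\le0\ \ \forall x\in\Omega\}.$$
A solution of the inclusion
$$(0,0)\in\partial^w_\Omega f(\bar x)+N^A(\bar x;\Omega)\tag{4.3}$$
is a weak subgradient $(z^*,\alpha)$ with $(-z^*,-\alpha)\in N^A(\bar x;\Omega)$. As in [5], it is called *nontrivial* if $\alpha<\|z^*\|_*$.

**Theorem 4.2** *Under the hypotheses of Theorem 4.1, inclusion (4.3) has a nontrivial solution.*

**Proof:** The weak subgradient in Theorem 4.1 satisfies $\alpha<\|z^*\|_*$, and (4.1) says that its negative belongs to $N^A(\bar x;\Omega)$. □
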